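\documentclass[12pt]{article}
\usepackage[margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathcal C}

\title{The Fokker--Planck penalty certifies the probability flow ODE exactly when its exponent exceeds one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models can be trained with a penalty on the residual of the log-Fokker--Planck equation, so that their deterministic (ODE) sampler agrees with their stochastic (SDE) sampler. Existing guarantees for this method involve derivatives of the trained network, which the objective does not control. We ask whether the value of the objective alone certifies the ODE sampler. The answer depends on the power $q$ to which the residual is raised, and the threshold is the same in every dimension. For every $q>1$, the score-matching loss and the $L^q$ norm of the residual bound the total variation error of the ODE sampler, with a constant that is independent of the network. For $q=1$ no such bound exists: both losses can be arbitrarily small while the ODE output is almost singular to the data. In dimension at least two, the output can even be collapsed into any prescribed ball while the SDE remains accurate. We also show that the score-matching term is indispensable, since the squared residual alone does not close the ODE-SDE gap in dimension three or more.
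\end{abstract}

\section{Introduction}

A score-based diffusion model \cite{song} learns the score of progressively noised data. Samples are then drawn either from a reverse-time SDE or from the probability flow ODE. For the SDE, the training loss is a certificate: it bounds the sampling error whatever the network looks like \cite{song2,chen}. For the ODE it is not, and the two samplers can differ visibly.

Deveney, Stanczuk, Kreusser, Budd and Sch\"onlieb \cite{dev} proposed a remedy. They write the score as the gradient of a potential, and add to the score-matching loss the mean square residual of the log-Fokker--Planck equation, averaged uniformly over a bounded domain. They bound the ODE-SDE gap by a constant times a function of this residual. The constant depends on second derivatives of the potential, which change during training and need not stay bounded as the objective decreases. This leaves a basic question. \emph{Can the regularised objective be nearly minimal while the ODE sampler is wrong, and does it matter that the residual is squared?}

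Two heuristics suggest opposite answers. Along an ODE trajectory, the error in the log-density is the time integral of the residual, so the first power looks sufficient. On the other hand, the log-Fokker--Planck equation is a viscous Hamilton--Jacobi equation with critical exponent $1+d/2$, so no dimension-independent power looks sufficient. Both heuristics are wrong.

\textbf{Our contributions}: We prove that the objective certifies the ODE sampler for every exponent $q>1$, with no bound on the potential or on any of its derivatives (Theorem~\ref{thm:pos}). This includes the objective of \cite{dev}. We prove that it fails for $q=1$, for every data distribution in our setting and in every dimension (Theorem~\ref{thm:neg}). Finally, we show that for $q<1+d/2$ the residual cannot replace the score-matching loss (Theorem~\ref{thm:res}). Thus, for the squared penalty in dimension $d\ge3$, neither term of the objective certifies the ODE, but their sum does.

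\subsection{Related work}

Error bounds for the probability flow ODE supplement score accuracy with information on derivatives. The authors of \cite{lu} use higher-order score errors. In \cite{li} the Jacobian of the score must be accurate, and an example shows that score accuracy alone is insufficient. In \cite{huang} the first two derivatives of the learned score must be bounded. Further obstructions appear in \cite{cont,zhou}, and \cite{cont} argues for uniform control of the network through its architecture or through Jacobian and divergence penalties. Theorem~\ref{thm:pos} needs none of these conditions, although its constant is not polynomial in the dimension as far as we can show. Theorem~\ref{thm:neg} strengthens the negative examples, since its score is a gradient and also nearly satisfies the Fokker--Planck equation.

Fokker--Planck penalties were introduced for the score in \cite{lai}, where the constants involve Lipschitz constants of the network. They are used for potentials in \cite{dev,plainer,cgd}. When a residual is averaged under the sampler's own law, its first power controls a divergence by an elementary identity; see \cite{nets}. The difficulty here is that the training objective averages under a \emph{fixed} measure, and the sampler may concentrate where that measure is negligible.

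Maximal regularity for Hamilton--Jacobi equations, at exponents growing with the dimension, is studied in \cite{cg}. In \cite{wang}, $L^q$ physics-informed losses for such equations are shown to be unstable in Sobolev norms when $q\le d/4$. Theorem~\ref{thm:res} is a counterpart of that result for samplers.

Our positive proof adapts the Calder\'on--Zygmund decomposition and parabolic Whitney truncation, as in \cite{kl}. It also uses Adams' observation that potentials of Morrey measures have bounded mean oscillation \cite{adams}. Discarding trajectories once an accumulated error becomes large is a device also used in \cite{li}. Our counterexample staggers a source in time at many scales. This idea was suggested by the examples of Kaufman and Wu \cite{kw} of graphs $t=\tau(x)$ on which length and caloric measure are not equivalent.

\subsection{Outline}

Section~\ref{sec:models} defines the samplers and the objective. Section~\ref{sec:results} states and proves the three theorems. The two lemmas on which the main proofs rest are proved in Appendices~\ref{app:a} and~\ref{app:b}.

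\section{Score-based diffusion models}\label{sec:models}

\subsection{Assumptions and notation}

We write $|\cdot|$ for the Euclidean norm, or for the Lebesgue measure of a set, and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The forward SDE is $dx_t=f(x_t,t)\,dt+g(t)\,dW_t$ on $\R^d\times[0,T]$, and $p(\cdot,t)$ is the density of $x_t$. We take $g^2\equiv2$. A smooth positive $g$ reduces to this case by a change of time, which alters the losses below by bounded factors.

A \emph{potential} is a smooth function $u$ on $\R^d\times(0,T]$ whose gradient grows at most linearly in $x$, locally uniformly in $t$. It need not be normalised. The growth condition only ensures that the samplers exist, and none of our constants depends on it.

\begin{assumptions}
The drift $f$ is smooth and grows at most linearly in $x$. The density $p$ is positive for $t>0$, and $\log p$ is a potential. Times $0<t_0<t_1<T$ are fixed.
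\end{assumptions}

These assumptions hold throughout. They are satisfied by the Ornstein--Uhlenbeck process with any compactly supported data.

\subsection{Approximate particle dynamics}

A potential $u$ defines the two samplers
\[
\dot X_t=b(X_t,t),\quad b=f-\nabla u,
\qquad\text{and}\qquad
dX_t=(f-2\nabla u)(X_t,t)\,dt+\sqrt2\,d\bar W_t .
\]
Both start from a prior $\pi$ at time $t_1$ and run backwards to time $t_0$. Their laws are $p^{ODE}(\cdot,t)$ and $p^{SDE}(\cdot,t)$. The \emph{exact flow} is that of $b^0=f-\nabla\log p$, and it transports $p$.

\subsection{The training objective}

The log-Fokker--Planck residual of $u$ is
\[
r=\partial_tu+\nabla\cdot f+f\cdot\nabla u-|\nabla u|^2-\Delta u .
\]
It vanishes for $u=\log p$. With $w=u-\log p$ we therefore have
\begin{equation}\label{eq:w}
r=\partial_tw-\Delta w-|\nabla w|^2+(f-2\nabla\log p)\cdot\nabla w .
\end{equation}
Since $r=\partial_tu+b\cdot\nabla u+\nabla\cdot b$, every ODE trajectory satisfies
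\begin{equation}\label{eq:lag}
\frac{d}{dt}\,(u-\log p^{ODE})(X_t,t)=r(X_t,t).
\end{equation}
For a ball $\Omega\subset\R^d$ and $q\ge1$, define
\[
J=\int_0^T\!\!\int_{\R^d}|\nabla w|^2p\,dx\,dt,
\qquad
R_q=\int_0^T\!\!\int_\Omega|r|^q\,dx\,dt .
\]
Up to an additive constant independent of $u$, the objective of \cite{dev} is a positive combination of $J$ and $R_2$. Girsanov's theorem and Pinsker's inequality give \cite{song2,chen}
\begin{equation}\label{eq:sde}
\TV\big(p^{SDE}(\cdot,t_0),p(\cdot,t_0)\big)\le\TV\big(\pi,p(\cdot,t_1)\big)+\sqrt{J/2}.
\end{equation}

\section{Theoretical results on the ODE-SDE gap}\label{sec:results}

\subsection{The ODE-SDE gap for exponents above one}

For a compact set $K$, let $e_K$ be the probability that an exact trajectory, started from $p(\cdot,t_1)$, leaves $K$ during $[t_0,t_1]$. It does not involve $u$, and it tends to zero as $K$ exhausts $\R^d$.

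\begin{theorem}\label{thm:pos}
Let $q>1$ and let $K\subset\Omega$ be compact. There is a constant $C$, depending only on $d,q,f,p,\Omega,K,t_0,t_1,T$, such that for every potential $u$ and every prior $\pi$,
\[
\TV\big(p^{ODE}(\cdot,t_0),p(\cdot,t_0)\big)\le\TV\big(\pi,p(\cdot,t_1)\big)+e_K+C\big(J^{1/2}+R_q^{1/q}\big).
\]
By \eqref{eq:sde}, the same bound holds for $\TV(p^{ODE}(\cdot,t_0),p^{SDE}(\cdot,t_0))$ with the first term doubled.
\end{theorem}

\begin{proof}
Changing the prior changes the output by at most the same total variation, so we may take $\pi=p(\cdot,t_1)$. By H\"older's inequality we may assume $q\le1+1/d$. Let $\eps>J^{1/2}+R_q^{1/q}$. We may assume that $\eps$ is small, since otherwise the claim is trivial.

We first localise $w$ to a compactly supported approximate supersolution, to which Lemma~\ref{lem:cz} applies. We then follow the trajectories.

\textbf{Step I:} Choose balls with $K\subset\Omega_1\Subset\Omega_2\Subset\Omega$, and an open interval $I$ with $[t_0,t_1]\subset I\Subset(0,T)$. On $\Omega\times I$, the functions $p$, $1/p$, $f$ and $\nabla\log p$ are bounded. By \eqref{eq:w},
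\[
\|\nabla w\|_{L^2(\Omega\times I)}+\|\partial_tw-\Delta w\|_{L^1(\Omega\times I)}\le C\eps .
\]
Fix $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\chi=1$ on $\Omega_2$. The function $t\mapsto\int\chi w\,dx$ has total variation at most $C\eps$ on $I$. Adding a constant to $u$ changes neither the samplers nor the losses, so we may assume that this function is bounded by $C\eps$. Poincar\'e's inequality then gives $\|w\|_{L^2(\Omega\times I)}\le C\eps$.

Let $\beta(s)=(\eps^2+s^2)^{1/2}$, so that $|\beta'|\le1$ and $0\le\beta''\le1/\eps$. We have
\[
\frac d{dt}\int\chi\beta(w)=\int\chi\beta'(w)(\partial_tw-\Delta w)-\int\chi\beta''(w)|\nabla w|^2-\int\beta'(w)\nabla\chi\cdot\nabla w .
\]
Hence both the total variation and the mean of $\int\chi\beta(w)$ on $I$ are at most $C\eps$. It follows that
\begin{equation}\label{eq:slice}
\sup_{t\in I}\|w(\cdot,t)\|_{L^1(\Omega_2)}\le C\eps .
\end{equation}
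The Gagliardo--Nirenberg inequality $\|h\|_{L^{2+2/d}}^{2+2/d}\le C\|h\|_{H^1}^2\|h\|_{L^1}^{2/d}$ on $\Omega_2$ now yields $\|w\|_{L^{2q}(\Omega_2\times I)}\le C\eps$.

Put $D=\Omega_2\times I$. Choose $\xi\in C_c^\infty(D)$ with $0\le\xi\le1$ and $\xi=1$ near $\overline\Omega_1\times[t_0,t_1]$, and set $W=\xi w$. Since $1-\xi$ is smooth and nonnegative, $|\nabla\xi|^2\le C(1-\xi)$. By convexity, $|\nabla W|^2\le\xi|\nabla w|^2+Cw^2$ on $D$. Together with \eqref{eq:w}, this gives
\[
\partial_tW-\Delta W-|\nabla W|^2\ge-C\big(|r|+|\nabla w|+|w|+w^2\big)\mathbf 1_D .
\]
The right side has $L^q$ norm at most $C\eps$. Let $\zeta$ and $\mathcal G=\{\zeta<1\}$ be given by Lemma~\ref{lem:cz}.

\textbf{Step II:} Let $K_0$ be the compact set of points at time $t_1$ whose exact trajectories stay in $K$. It lies in the open set of points whose exact trajectories stay in $\Omega_1$. Hence there is a smooth $\psi$, with values in $[0,1]$ and constant along the exact flow, such that $\psi(\cdot,t_1)=0$ on $K_0$ and $\psi=1$ outside $\Omega_1\times[t_0,t_1]$.

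Write $\mathcal D=\partial_t+b\cdot\nabla$. Along the ODE sampler define
\[
A_t=(|w|+\zeta+\psi)(X_{t_1},t_1)+\int_t^{t_1}\big(|r|+|\mathcal D\zeta|+|\mathcal D\psi|\big)(X_s,s)\,ds .
\]
By \eqref{eq:lag},
\begin{equation}\label{eq:A}
\big|\log p^{ODE}-u\big|(X_t,t)\le A_t .
\end{equation}
On the event $\{A_t<1\}$ we also have $\zeta(X_t,t)<1$ and $\psi(X_t,t)<1$. The law of $X_t$, restricted to this event, is therefore carried by $\{x\in\Omega_1:(x,t)\in\mathcal G\}$ and has density at most $Ce^W$. Consequently
\[
\E\min(A_{t_0},1)\le\E\min(A_{t_1},1)+C\iint_{\mathcal G\cap(\Omega_1\times[t_0,t_1])}e^W\big(|r|+|\mathcal D\zeta|+|\mathcal D\psi|\big).
\]
By \eqref{eq:slice} and Lemma~\ref{lem:cz}(iii), the first term is at most $e_K+C\eps$. In the second term $b=b^0-\nabla W$, so
\[
|\mathcal D\psi|\le C|\nabla w|,\qquad|\mathcal D\zeta|\le|\partial_t\zeta|+C(1+|\nabla W|)|\nabla\zeta| .
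\]
H\"older's inequality and Lemma~\ref{lem:cz}(i),(ii) bound this term by $C\eps$. Thus $\E\min(A_{t_0},1)\le e_K+C\eps$.

Finally, the required distance equals $\E\,(1-p/p^{ODE})_+(X_{t_0},t_0)$. By \eqref{eq:A}, the integrand is at most
\[
\min(A_{t_0},1)+\mathbf 1_{\{A_{t_0}<1\}}\big(1-e^{-W(X_{t_0},t_0)}\big)_+ .
\]
The expectation of the last term is at most $C\int(\mathbf 1_{\mathcal G}|e^W-1|)(x,t_0)\,dx$, which is at most $C\eps$ by Lemma~\ref{lem:cz}(iii).
\end{proof}

\subsection{The ODE-SDE gap for exponent one}

\begin{theorem}\label{thm:neg}
Let $\pi=p(\cdot,t_1)$ and $\eps>0$. There is $w\in C_c^\infty(\R^d\times(0,t_1))$ such that the potential $u=\log p+w$ satisfies
\begin{equation}\label{eq:small}
J+\int_0^T\!\!\int_{\R^d}(1+p)\,|r|\,dx\,dt\le\eps
\end{equation}
and $\TV(p^{ODE}(\cdot,t_0),p(\cdot,t_0))\ge1-\eps$. If $d\ge2$ and $U\subset\R^d$ is any open ball, then $w$ can instead be chosen so that \eqref{eq:small} holds and $p^{ODE}(U,t_0)\ge1-\eps$.
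\end{theorem}

By \eqref{eq:sde}, the SDE sampler of this potential is within $\sqrt\eps$ of the data. So the ODE-SDE gap is almost maximal in total variation. For $d\ge2$ it is also arbitrarily large in the Wasserstein distance, since $U$ may be placed far away.

We prepare the proof with two observations. First, define the \emph{cost}
\[
\cost(w)=\iint|\nabla w|^2+|\partial_tw-\Delta w| .
\]
We allow \emph{piecewise smooth} functions, with finitely many jumps in time, and charge each jump its $L^1$ norm in $x$. Mollification in time does not increase the cost, and changes the flow arbitrarily little in $C^1$. If $w$ is supported in a fixed compact subset of $\R^d\times(0,T)$, then by \eqref{eq:w} the left side of \eqref{eq:small} is at most $C(\cost(w)+\cost(w)^{1/2})$.

Second, let $\omega$ be piecewise smooth on $\T\times[0,S]$, where $\T=\R/\mathbb Z$. Let $\Phi$ be the flow map of $\dot x=-\partial_x\omega$ from time $0$ to time $S$. For a smooth cutoff $0\le\chi\le1$, put
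\begin{equation}\label{eq:resc}
w_n(x,t)=\chi(x)\,\omega(nx_1,n^2t),\qquad0\le t\le S/n^2 .
\end{equation}
As $n\to\infty$, the terms containing derivatives of $\chi$ are negligible, and periodic averaging gives
\begin{equation}\label{eq:resccost}
\limsup_{n\to\infty}\cost(w_n)\le\cost(\omega)\int\chi .
\end{equation}
Let $\Phi_n$ be the flow map of $a-\nabla w_n$ over this time interval, where $a$ is any fixed smooth vector field. In the variables $(nx,n^2t)$, dropping $a$ and freezing $\chi$ at the starting point changes the vector field by $O(1/n)$ in $C^1$. Hence, uniformly on bounded sets,
\begin{equation}\label{eq:rescflow}
\Phi_n(x)=x+o(1),\qquad
\det D\Phi_n(x)=\begin{cases}\Phi'(nx_1)+o(1)&\text{if }\chi(x)=1,\\1+o(1)&\text{if }\chi(x)=0.\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
It suffices to obtain the conclusions with a fixed multiple of $\eps$. We compress the samples onto a set of small volume, contract this set to finitely many points, and move these points to $U$.

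Fix $t_0<s_2<s_1<t_1$, a ball $B$ with $p(B,s_1)\ge1-\eps$, and a cutoff $\chi$ equal to $1$ on $B$. Fix a larger ball $B'$ that contains, with a unit margin, the support of $\chi$, the ball $U$, and the exact trajectories through $B\times\{s_1\}$ for times in $[t_0,t_1]$. Let $L$ be a Lipschitz constant of $b^0$ on $B'\times[t_0,t_1]$. All perturbations will be supported in $B'$, with total cost at most $C\delta$. Here $C$ is independent of the parameter $\delta\le\eps$, which we take sufficiently small.

\textbf{Step I:} Lemma~\ref{lem:step} provides $\omega$, vanishing outside $[0,S]$, with $\cost(\omega)\le\delta$ and $\int_\T\sqrt{\Phi'}\le\delta$. In particular,
\[
|\{\Phi'>1\}|\le\delta,\qquad\int_{\{\Phi'>1\}}\Phi'\ge1-\delta .
\]
Use $w=w_n(x,t-s_1)$ on $[s_1,s_1+S/n^2]$. For large $n$ it costs at most $C\delta$. By \eqref{eq:rescflow}, the density $\mu$ of the sampler at time $s_1$ satisfies
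\[
\mu(x)=p(\Phi_n(x),s_1+S/n^2)\det D\Phi_n(x)=p(x,s_1)\big(\Phi'(nx_1)+o(1)\big)\quad\text{on }B.
\]
For large $n$, the open set $E=\{x\in B:\Phi'(nx_1)>1\}$ therefore has
\[
|E|\le2|B|\delta,\qquad p(E,s_1)\le2\delta,\qquad\mu(E)\ge1-3\eps .
\]
The exact flow from $s_1$ to $t_0$ preserves total variation. This proves the first claim.

\textbf{Step II:} Fix $\lambda<1$ with $\lambda^d>1-\eps$. By Vitali's covering theorem and the continuity of $\mu$, there are finitely many disjoint closed balls $B_i\subset E$, with radii $\rho_i$ as small as we like, such that $\mu(\bigcup_i\lambda B_i)\ge1-5\eps$. We require $\rho_i^2<\min\{1,\,s_1-s_2,\,1/(2L)\}$.

Let $z_i(t)$ be the exact trajectory through the centre of $B_i$. Choose a smooth $h$ supported in the unit ball, with $h(y)=-|y|^2/2$ for $|y|\le\lambda$. For a small $\rho>0$, use
\[
w_i(x,t)=h\Big(\frac{x-z_i(t)}{\sigma_i(t)}\Big),\qquad\sigma_i(t)^2=\rho_i^2-(s_1-t),
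\]
at the times when $\rho\le\sigma_i(t)\le\rho_i$, and zero at other times. The integrand of the cost is at most $C\sigma_i^{-2}$ on a set of volume $C\sigma_i^d$. Including the two jumps, $\cost(w_i)\le C\rho_i^d$, uniformly in $\rho$.

Backwards in time, the radii shrink at relative rate $1/(2\sigma_i^2)\ge L$, whereas distances between centres shrink at relative rate at most $L$. So the supports stay disjoint, and each stays away from the other centres. The total cost is at most $C|E|\le C\delta$.

While $|X_t-z_i|\le\lambda\sigma_i$, we have
\[
\frac d{dt}\log|X_t-z_i|\ge\sigma_i^{-2}-L\ge\frac d{dt}\log\sigma_i .
\]
This region is therefore invariant backwards in time. For small $\rho$, all samples that were in $\lambda B_i$ at time $s_1$ lie within $e^{LT}\rho$ of $z_i(s_2)$ at time $s_2$.

\textbf{Step III:} Since $d\ge2$, there are smooth curves $y_i\colon[t_0,s_2]\to B'$ with $y_i(s_2)=z_i(s_2)$ and $y_i(t_0)\in U$, no two of which are at the same point at the same time. They do not depend on $\rho$. Let $\varphi$ be a cutoff equal to $1$ on the ball of radius $2e^{2LT}$. On $[t_0,s_2]$ use
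\[
w(x,t)=\sum_i\big(b^0(y_i,t)-\dot y_i\big)\cdot(x-y_i)\;\varphi\Big(\frac{x-y_i}{\rho}\Big).
\]
For small $\rho$ the summands have disjoint supports. Near $y_i$, the sampler obeys
\[
\tfrac d{dt}(X_t-y_i)=b^0(X_t,t)-b^0(y_i,t).
\]
By Gronwall's inequality, the $i$th cluster stays within $e^{2LT}\rho$ of $y_i$, and so it ends in $U$.

We have $|\nabla w|=O(1)$ and $|\partial_tw|+|\Delta w|=O(1/\rho)$ on a set of volume $O(\rho^d)$. This stage, including its jumps, thus costs $O(\rho^{d-1})$. That is less than $\delta$ when $\rho$ is small.
\end{proof}

Theorems~\ref{thm:pos} and~\ref{thm:neg} determine the threshold. We state it for the residual averaged over the noised data, where no domain has to be chosen.

\begin{corollary}
Let $q\ge1$ and $\pi=p(\cdot,t_1)$. The ODE-SDE gap at time $t_0$ tends to zero in total variation along every sequence of potentials with $J+\int_0^T\!\int|r|^qp\to0$ if and only if $q>1$.
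\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:pos} uses the residual only on $\Omega\times I$, where $p$ is bounded below. For $q>1$, the upper limit of the gap is therefore at most $e_K$ for every $K$. For $q=1$, apply Theorem~\ref{thm:neg}.
\end{proof}

\subsection{The ODE-SDE gap without the score-matching term}

Theorem~\ref{thm:neg} shows in particular that $J$ alone does not control the gap. Neither does $R_2$ alone when $d\ge3$, even if the potential matches the prior exactly.

\begin{theorem}\label{thm:res}
Let $f(x,t)=-x$ and $1\le q<1+d/2$. There are potentials $u_\delta$ with $R_q\to0$ as $\delta\to0$, for every ball $\Omega$, such that with the prior $\pi\propto e^{u_\delta(\cdot,t_1)}$ the outputs at time $t_0$ satisfy
\[
\liminf_{\delta\to0}\TV(p^{ODE},p^{SDE})\ge\tfrac12,\qquad\liminf_{\delta\to0}W_2(p^{ODE},p^{SDE})>0 .
\]
\end{theorem}

\begin{proof}
Fix $s\in(t_0,t_1)$. For $t\ge s$, let $N$ be the Gaussian solution of the Fokker--Planck equation that equals $\mathcal N(0,\delta^2I)$ at time $s$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$, to $e^{-1/\tau}$ for small $\tau>0$, and to $1$ on $[1,\infty)$. Then $\vartheta'\le C_\alpha\vartheta^{1-\alpha}$ for all $\alpha\in(0,1)$. Define
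\[
e^{u_\delta}=p+\vartheta\big((t-s)/\delta^2\big)N .
\]
The residual vanishes outside the window $[s,s+\delta^2]$. Inside it,
\[
0\le r=\frac{\delta^{-2}\vartheta'N}{p+\vartheta N}\le C_\alpha\delta^{-2}(N/p)^\alpha .
\]
Hence $R_q\le C\delta^{d+2-2q-d\alpha q}$, which tends to zero if $\alpha$ is small.

At time $s+\delta^2$, both samplers have law $(p+N)/2$. In the window their drifts are at most $C(1+|x|/\delta^2)$, so by Gronwall's inequality the samples from $N$ remain at distance $O(\delta)$ from the origin in probability. On compact sets that avoid the origin the drifts are bounded uniformly in $\delta$, so the samples from $p$ move by $o(1)$. Both laws at time $s$ thus converge weakly to the average of $p(\cdot,s)$ and a point mass at the origin.

From $s$ to $t_0$ the score is exact. The ODE carries the point mass to a point mass, whereas the SDE spreads it into a density. The two limiting outputs are at total variation distance $1/2$. Both distances in the statement are lower semicontinuous under weak convergence.
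\end{proof}

\section{Conclusions}

The objective of \cite{dev} certifies the ODE sampler in every dimension, with no regularity bound on the trained potential. Each of its ingredients is needed. The square may be replaced by any power above one, but not by the absolute value, and for $d\ge3$ the score-matching term cannot be dropped.

Our results concern continuous-time samplers and population losses. Theorem~\ref{thm:pos} requires the sampling interval to lie strictly inside the training interval. The examples are smooth potentials, and we make no claim about the size of a network that realises them. Our constant grows rapidly with $d$, and we do not know whether it can be made polynomial.

\appendix
\section{A truncation lemma for approximate supersolutions}\label{app:a}

The function $e^W$ in the next lemma obeys no a priori integrability bound. The lemma removes a set outside which it does, and shows that little mass can flow into that set.

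\begin{lemma}\label{lem:cz}
Let $1<q\le2$, let $q'=q/(q-1)$, and let $D\subset\R^{d+1}$ be bounded and open. There are $\eps_0,C>0$, depending only on $d,q,D$, with the following property. Suppose that $W\in C_c^\infty(D)$ and
\[
\big\|(\partial_tW-\Delta W-|\nabla W|^2)_-\big\|_{L^q}\le\eps\le\eps_0 .
\]
Then there is a nonnegative $\zeta\in C_c^\infty(\R^{d+1})$ such that, with $\mathcal G=\{\zeta<1\}$,
\begin{enumerate}
\item[(i)] $\|e^W\|_{L^{q'}(\mathcal G\cap D)}\le C$;
\item[(ii)] $\iint_{\mathcal G}e^W\big(|\partial_t\zeta|+(1+|\nabla W|)|\nabla\zeta|\big)\le C\eps$;
\item[(iii)] $\int\big(\zeta+\mathbf 1_{\mathcal G}|e^W-1|\big)(x,t)\,dx\le C\eps$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{cylinder} is an open ball for the metric
\[
\dist((x,t),(y,s))=\max\{|x-y|,|t-s|^{1/2}\}.
\]
For a cylinder $Q$, write $z_Q$ for its centre, $\ell_Q$ for its radius, $kQ$ for its concentric dilate, and $\av h_Q$ for the mean of $h$ on $Q$. We use two classical facts, whose constants depend only on $d$.
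\begin{itemize}
\item The John--Nirenberg inequality \cite{jn,cw}: if $\av{|h-\av h_Q|}_Q\le m$ for every cylinder, then $\av{\exp(c|h-\av h_Q|/m)}_Q\le C$ for every cylinder.
\item If $h$ solves the heat equation in $2Q$, then $\sup_Q|h|\le C\av{|h|}_{2Q}$.
\end{itemize}
Let $\kappa>0$ be a small constant. It is fixed in Step IV, and until then no constant $C$ depends on it. Set
\[
F=\partial_tW-\Delta W,\qquad\varrho=(F-|\nabla W|^2)_-,\qquad\nu=F+2\varrho .
\]
Then $\nu\ge|\nabla W|^2$ and $\nu\ge|F|$. Since $\iint F=0$, we have $\iint\nu\le C\eps$.

\textbf{Step I: a local length scale.} Call $Q$ \emph{heavy} if $\iint_Q\nu>\kappa\ell_Q^d$. Heavy cylinders meet $D$. Their radii are at most $1$ if $\eps_0$ is small, and are bounded away from zero because $\nu$ is bounded. Define
\[
\ell(z)=\sup_{Q\text{ heavy}}\big(\ell_Q-\tfrac1{10}\dist(z,z_Q)\big)_+,\qquad\mathcal B=\{\ell>0\},
\]
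with $\ell=0$ if no cylinder is heavy. The function $\ell$ is $\frac1{10}$-Lipschitz, and $\mathcal B$ is bounded and open.

Call $Q$ \emph{admissible} if $\ell_Q\ge\ell(z_Q)$. In that case $\iint_{kQ}\nu\le\kappa(k\ell_Q)^d$ for all $k\ge1$. We claim that, with $\gamma=1/d$,
\begin{equation}\label{eq:osc}
\av{|W-\av W_Q|^{1+\gamma}}_Q\le C\kappa^{1+\gamma}\qquad\text{for admissible }Q.
\end{equation}
Indeed, $W=\Gamma*F$, where the heat kernel satisfies $\Gamma(z)\le C\dist(z,0)^{-d}$. Since $d(1+\gamma)<d+2$, Young's inequality bounds the contribution of $F\mathbf 1_{4Q}$ as required. For $z,z'\in Q$ and $y\notin4Q$,
\[
|\Gamma(z-y)-\Gamma(z'-y)|\le C\ell_Q\dist(y,z_Q)^{-d-1}.
\]
So the rest of $F$ contributes an oscillation of at most $C\kappa\sum_{k\ge0}2^{-k}$ on $Q$. This proves \eqref{eq:osc}. In particular, the means of $W$ on two admissible cylinders of comparable radii, at a comparable or smaller distance, differ by at most $C\kappa$.

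\textbf{Step II: regularisation.} For $z\in\mathcal B$, let $Q(z)$ have centre $z$ and radius $\ell(z)$. Choose a maximal family $Q_j=Q(z_j)$ for which the cylinders $\frac1{10}Q_j$ are disjoint, and write $\ell_j=\ell(z_j)$. By the Lipschitz property, the $\frac12Q_j$ cover $\mathcal B$, the $2Q_j$ lie in $\mathcal B$ and have bounded overlap, and neighbouring cylinders have comparable radii.

Take a smooth partition of unity $\varphi_j$ on $\mathcal B$, with $\varphi_j$ supported in $Q_j$ and
\[
\ell_j|\nabla\varphi_j|+\ell_j^2(|\Delta\varphi_j|+|\partial_t\varphi_j|)\le C .
\]
Set $V=\sum_j\av W_{Q_j}\varphi_j$ on $\mathcal B$, and $V=W$ elsewhere. By Step I, for $z\in\mathcal B$,
\begin{equation}\label{eq:V}
|V-\av W_{Q(z)}|+\ell(z)|\nabla V|+\ell(z)^2\big(|\Delta V|+|\partial_tV|\big)\le C\kappa\qquad\text{on }2Q(z).
\end{equation}
If $Q$ is admissible, then every $Q_j$ that meets $Q$ lies in $4Q$. Summing $\iint_{Q_j}|V-W|\le C\kappa|Q_j|$ and using \eqref{eq:osc} gives $\av{|V-\av W_Q|}_Q\le C\kappa$. If $Q$ is not admissible, then $V$ oscillates by at most $C\kappa$ on $Q$, by \eqref{eq:V}. The John--Nirenberg inequality therefore applies to $V$, and gives
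\begin{equation}\label{eq:JN}
\big\langle\exp\big(c\,|V-\av W_Q|/\kappa\big)\big\rangle_Q\le C\qquad\text{for admissible }Q .
\end{equation}
Fix a cylinder $Q_0$ that contains the $20$-neighbourhood of $D$ and has $|Q_0|\ge2|D|$. It is admissible and $W$ vanishes on half of it, so $|\av W_{Q_0}|\le C\kappa$. Taking $\kappa\le c/q'$, we obtain
\begin{equation}\label{eq:Lq}
\|e^V\|_{L^{q'}(Q_0)}\le C .
\end{equation}
This is where the condition $q>1$ is needed.

\textbf{Step III: a truncated density that creates little mass.} Let $\Theta$ be smooth, bounded, concave and nondecreasing on $[0,\infty)$, with $\Theta(s)=s$ for $s\le e$. The function $\theta(v)=\Theta(e^v)$ satisfies $0\le\theta'\le\theta\le C$ and $\theta''\le\theta'$. Put
\[
v=W-V,\qquad H=e^V\theta(v),\qquad\mu=\partial_tH-\Delta H .
\]
Since $W$ is uniformly continuous, $H=e^W$ wherever $\ell$ is sufficiently small. Hence $H-1$ is smooth and compactly supported, and $\iint\mu=0$. We claim that
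\begin{equation}\label{eq:mu}
\iint|\mu|\le C\eps .
\end{equation}

Outside $\mathcal B$ we have $\mu\ge-e^V\varrho$. On $\mathcal B$, direct computation gives
\[
e^{-V}\mu=\theta'(v)\big(F-|\nabla W|^2\big)+(\theta'-\theta'')(v)\,|\nabla v|^2+(\theta-\theta')(v)\big(\partial_tV-\Delta V-|\nabla V|^2\big).
\]
The middle term is nonnegative, and the last vanishes where $v\le1$. Write $a_j=\av W_{Q_j}$ and $E_j=Q_j\cap\{v>1\}$. By \eqref{eq:V} and \eqref{eq:Lq},
\begin{equation}\label{eq:absorb}
\iint|\mu|=2\iint\mu_-\le C\eps+C\kappa\sum_j\ell_j^{-2}e^{a_j}|E_j| .
\end{equation}

To estimate $|E_j|$, set
\[
Z=e^{-a_j}H-1,\qquad Z_1=\Gamma*(e^{-a_j}\mu\mathbf 1_{2Q_j}),\qquad m=e^{-a_j}\ell_j^{-d}\iint_{2Q_j}|\mu| .
\]
By \eqref{eq:osc} and \eqref{eq:V}, $\av{|Z|}_{2Q_j}\le C\kappa$. Also $\av{|Z_1|}_{2Q_j}\le Cm$. The difference $Z-Z_1$ solves the heat equation in $2Q_j$, so $|Z-Z_1|\le C_1(\kappa+m)$ on $Q_j$. On $E_j$ we have $Z\ge e^{1-C\kappa}-1\ge1$.

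Assume $C_1\kappa\le\frac14$. If $C_1m\le\frac14$, then $Z_1\ge\frac12$ on $E_j$, and so $|E_j|\le Cm|Q_j|$. If $C_1m>\frac14$, this inequality is trivial. In both cases
\[
\ell_j^{-2}e^{a_j}|E_j|\le C\iint_{2Q_j}|\mu| .
\]
By bounded overlap, the last term of \eqref{eq:absorb} is at most $C\kappa\iint|\mu|$. For small $\kappa$ it can be absorbed, which proves \eqref{eq:mu}.

\textbf{Step IV: counting the heavy cylinders.} Let $P$ be heavy with $2P$ admissible, and put $a=\av W_{2P}$. We have the pointwise bound
\[
\big|e^{-a}H-1-(W-a)\big|\le C|W-a|^{1+\gamma}+C|V-a|^2e^{|V-a|}.
\]
When $|W-a|$ and $|V-a|$ are both at most $\frac12$, we have $H=e^W$ and this is Taylor's formula. Otherwise it follows from $H\le Ce^V$. By \eqref{eq:osc} and \eqref{eq:JN}, the right side has mean at most $C\kappa^{1+\gamma}$ on $2P$.

Let $0\le\varphi\le1$ be a standard cutoff, equal to $1$ on $P$ and supported in $2P$. Then
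\begin{align*}
\kappa\ell_P^d<\iint\varphi\,\nu
&=\iint(W-a)(-\partial_t\varphi-\Delta\varphi)+2\iint\varphi\varrho\\
&\le e^{-a}\iint_{2P}|\mu|+C\kappa^{1+\gamma}\ell_P^d+2\iint_{2P}\varrho .
\end{align*}
We now fix $\kappa$ so small that also $C\kappa^\gamma\le\frac12$. By Jensen's inequality, $e^a\le C\av{e^{q'V}}_{2P}^{1/q'}$. Hence
\begin{equation}\label{eq:heavy}
e^a\ell_P^d\le C\iint_{2P}|\mu|+C\|e^V\|_{L^{q'}(2P)}\|\varrho\|_{L^q(2P)} .
\end{equation}

The dilates $10P$ of these cylinders cover $\mathcal B$. Indeed, given $z\in\mathcal B$, choose a heavy $P$ with $\ell_P-\frac1{10}\dist(z,z_P)\ge\frac12\ell(z)$. Then $z\in10P$, and $\ell(z_P)\le\ell(z)+\frac1{10}\dist(z,z_P)\le2\ell_P$.

Vitali's lemma selects finitely many such cylinders $P_i$ for which the $10P_i$ are disjoint and the $50P_i$ cover $\mathcal B$. Sum \eqref{eq:heavy} over them, using H\"older's inequality, \eqref{eq:Lq} and \eqref{eq:mu}. Also sum the inequalities that define heaviness. With $\alpha_i=\av W_{2P_i}$, this gives
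\begin{equation}\label{eq:sum}
\sum_i(1+e^{\alpha_i})\,\ell_{P_i}^d\le C\eps .
\end{equation}

Let $\zeta=\sum_i\zeta_i$, where $\zeta_i$ is a standard cutoff equal to $1$ on $50P_i$ and supported in $100P_i$. Then $\mathcal G$ is disjoint from $\mathcal B$, so $e^W=e^V=H$ on $\mathcal G$. Thus (i) follows from \eqref{eq:Lq}.

The cylinder $100P_i$ is admissible, so
\[
\iint_{100P_i}e^{2V}\le Ce^{2\alpha_i}\ell_{P_i}^{d+2},\qquad\iint_{100P_i}|\nabla W|^2\le C\ell_{P_i}^d .
\]
By the Cauchy--Schwarz inequality, $\zeta_i$ contributes at most $Ce^{\alpha_i}\ell_{P_i}^d$ to the integral in (ii). So (ii) follows from \eqref{eq:sum}.

Finally, $\int\zeta\,dx\le C\sum_i\ell_{P_i}^d\le C\eps$ at every time. Since $H-1=\Gamma*\mu$, we also have $\int|H-1|\,dx\le\iint|\mu|\le C\eps$ at every time. This proves (iii).
\end{proof}

\section{Compression at vanishing cost}\label{app:b}

For a piecewise smooth $\omega$ on $\T\times[0,S]$, with flow map $\Phi$ of $\dot x=-\partial_x\omega$, write $\mathcal A(\omega)=\int_\T\sqrt{\Phi'}$. This is small when $\Phi$ sends most of the circle into a small set.

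\begin{lemma}\label{lem:step}
For every $\delta>0$ there is a piecewise smooth $\omega$ on $\T\times\R$, vanishing outside a time interval $[0,S]$, with $\cost(\omega)\le\delta$ and $\mathcal A(\omega)\le\delta$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. A \emph{step} is a piecewise smooth $\omega$ that equals $0$ for $t<0$ and equals $\eta$ after some finite time. Since $\iint(\partial_t\omega-\partial_x^2\omega)=\eta$, every step costs at least $\eta$.

We claim that there is an absolute constant $c_0>0$ with the following property. For every step $\omega$ and every $\delta'>0$, there is a step $\omega^*$ with
\begin{equation}\label{eq:rec}
\cost(\omega^*)-\eta\le(1-c_0\eta)\big(\cost(\omega)-\eta\big)+4\eta^2,\qquad\mathcal A(\omega^*)\le\mathcal A(\omega)+\delta' .
\end{equation}
The idea is to apply small copies of $\omega$ to half of the particles first. This raises the potential on that half, and the ensuing heat flow squeezes the other half. Treating the other half then takes fewer copies.

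\textbf{Step I: the cutoffs.} Let $P_t$ be the heat semigroup on $\T$, and let $G=[-\frac14,\frac14]$. Let $\chi_1$ be a smooth even cutoff, nonincreasing on $[0,\frac12]$, supported in the interior of $G$, and equal to $1$ on almost all of $G$. Let $\Psi$ be the flow map generated by the potential $\eta P_t\chi_1$ over $0\le t\le1$.

The velocity $-\eta\,\partial_xP_t\chi_1$ is odd and is nonnegative on $[0,\frac12]$. On $[\frac14,\frac38]\times[\frac12,1]$ it is at least $c\eta$, uniformly as $\chi_1$ approaches $\mathbf 1_G$. Both endpoints of $G$ therefore move outwards by at least a fixed multiple of $\eta$, so
\[
|\Psi(\T\setminus G)|\le\tfrac12-c_0\eta .
\]
Let $0\le\chi_2\le1$ be a smooth cutoff supported in $\Psi(\T\setminus G)$. Choosing first $\chi_1$ and then $\chi_2$, we can arrange that the sets
\[
E_1=\{\chi_1=1\},\qquad E_2=\Psi^{-1}\{\chi_2=1\}
\]
cover $\T$ up to measure $(\delta'/2)^2$. Moreover, $\tau:=1-\int(\chi_1+\chi_2)\ge c_0\eta$.

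\textbf{Step II: the new step.} For a large integer $n$, define $\omega^*$ by concatenating four stages in time:
\begin{enumerate}
\item $\chi_1(x)\,\omega(nx,n^2t)$, which leads from $0$ to $\eta\chi_1$;
\item the heat flow $\eta P_t\chi_1$ for $0\le t\le1$;
\item $\eta P_1\chi_1(x)+\chi_2(x)\,\omega(nx,n^2t)$, which leads to $h=\eta(P_1\chi_1+\chi_2)$;
\item the heat flow $P_th$, until it is within $\eta^2$ of its mean $\eta(1-\tau)$, followed by a jump to $\eta$.
\end{enumerate}
By \eqref{eq:resccost}, stages 1 and 3 together cost at most $(1-\tau)\cost(\omega)+o(1)$. The frozen background in stage 3 contributes only $o(1)$, because that stage lasts $O(n^{-2})$. The two heat flows cost at most $\frac12\|\eta\chi_1\|_{L^2}^2+\frac12\|h\|_{L^2}^2\le\frac52\eta^2$. The final jump costs at most $\eta\tau+\eta^2$. Since $\cost(\omega)\ge\eta$ and $\tau\ge c_0\eta$, the first inequality of \eqref{eq:rec} holds for large $n$.

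Let $\Phi$ and $\Phi^*$ be the flow maps of $\omega$ and $\omega^*$. Let $\Lambda$ be the composition of the flow maps of stages 2 and 4, which is independent of $n$. By \eqref{eq:rescflow} and the chain rule,
\[
(\Phi^*)'(x)=\begin{cases}\Lambda'(x)\,\Phi'(nx)+o(1)&\text{on }E_1,\\\Lambda'(x)\,\Phi'(n\Psi(x))+o(1)&\text{on }E_2.\end{cases}
\]
Periodic averaging gives
\[
\int_{E_1\cup E_2}\sqrt{(\Phi^*)'}\;\longrightarrow\;\mathcal A(\omega)\int_{E_1\cup E_2}\sqrt{\Lambda'}\;\le\;\mathcal A(\omega).
\]
By the Cauchy--Schwarz inequality, the rest of the circle contributes at most $\delta'/2$. This proves \eqref{eq:rec}.

\textbf{Step III: iteration.} Start with a step that equals $\cos2\pi x$ for a long time. Its flow attracts every point except $0$ to $\frac12$, so we can ensure $\mathcal A\le\delta/2$, at some finite cost. Apply \eqref{eq:rec} $N$ times with $\delta'=\delta/(2N)$. For large $N$, the resulting step has $\mathcal A\le\delta$ and cost at most $2\eta+4\eta/c_0$. A last jump from $\eta$ to $0$ costs $\eta$ and moves no particle. It remains to choose $\eta$ with $(3+4/c_0)\eta\le\delta$.
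\end{proof}

\end{document}
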